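\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\New}{\operatorname{New}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Smaller Semidefinite Representations of Sets\\
Defined by SOS-Concave Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set defined by sos-concave polynomials of degree $2d$ in $n$ variables can be
represented by a moment matrix whose size is of order $n^d$. Helton and Nie
reduced this size when the variables fall into uncoupled groups. We remove that
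assumption, and obtain size linear in $n$ whenever each variable interacts with
boundedly many others. The obvious extension of their construction to
overlapping groups is false. For dense polynomials and a fixed number of
constraints we reduce the size to $O(n^{d-1/2})$. For quartic forms we reduce it
to $O(n)$, which is optimal.
\end{abstract}

\section{Introduction}

Moment and sum of squares (SOS) methods turn many convex polynomial problems
into semidefinite programs (SDPs). In practice their use is limited by the size
of the matrices involved. This paper is about how small these matrices can be
made while the description stays exact.

An {\it SDP representation} of a set $S\subseteq\re^n$ describes $S$ as a
projection of the solution set of finitely many linear matrix inequalities
(LMIs) and linear equations. Its {\it size} is the sum of the orders of the
LMIs, a scalar inequality having order one. A polynomial $f$ is {\it sos-convex}
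if $\nabla^2f=W^TW$ for a matrix polynomial $W$, and then $-f$ is
{\it sos-concave}. Throughout,
\begin{equation}\label{eq:S}
S=\{x\in\re^n:\ g_1(x)\ge0,\ \dots,\ g_m(x)\ge0\},
\end{equation}
where every $g_k$ is sos-concave of degree at most $2d$.

Let $y=(y_\alpha)$ be variables indexed by exponents, with $y_0=1$ and
$y_{e_i}=x_i$. We call $x$ the {\it mean} of $y$. Put
$L_y(\sum p_\alpha x^\alpha)=\sum p_\alpha y_\alpha$, applied entrywise to vectors
and matrices. For finite $E\subset\N^n$, let $\mm_E$ be the vector of monomials
with exponents in $E$, and let $M_E(y)=L_y(\mm_E\mm_E^T)$. We write $\mm_d$ and
$M_d(y)$ when $E=\{|\alpha|\le d\}$. The Newton polytope of $p$ is $\New(p)$.

Helton and Nie \cite{HN10} proved that the relaxation of Parrilo and Lasserre
(see \cite{Las09a}), namely $L_y(g_k)\ge0$ and $M_d(y)\succeq0$, represents $S$.
Its size is $\binom{n+d}{d}+m$. Their structured version of this result is the
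following.

\begin{theorem}[{\cite[Theorem 3.2]{HN08}}]\label{thm:HN}
Suppose $S$ has nonempty interior, $I_1,\dots,I_K$ is a partition of
$\{1,\dots,n\}$, and each $g_k$ is a sum of polynomials in the separate groups
$x_{I_l}$. Then $M_d(y)$ can be replaced by one moment matrix for each group,
indexed by the lattice points in half the Newton polytope of the corresponding
part of the Lagrange function.
\end{theorem}

A single chain of couplings $x_1x_2,\ x_2x_3,\ \dots$ forces $K=1$. If moreover
all powers $x_i^{2d}$ occur, Theorem~\ref{thm:HN} returns the full matrix
$M_d(y)$. So we ask:

\medskip\noindent
{\bf Question:} {\it How small can an SDP representation of $S$ be when the
variables do not separate?}
\medskip

Our answers are collected in the next theorem. The constants in $O(\cdot)$ do
not depend on the coefficients of the $g_k$.

\begin{theorem}\label{thm:main}
Let $S$ be as in \eqref{eq:S}.
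\begin{enumerate}
\item[(a)] Suppose each variable shares a monomial with at most $\Delta$ other
variables. Then $S$ has an SDP representation of size at most
$m+2n\binom{\Delta+d}{d-1}$.
\item[(b)] For fixed $m$ and $d$, with no sparsity assumption, $S$ has an SDP
representation of size $O(n^{d-1/2})$.
\item[(c)] If $f$ is an sos-convex quartic form, then $\{x:f(x)\le1\}$ has an
SDP representation of size at most $(1+\sqrt2)n+6$. For almost every such $f$,
every SDP representation has size greater than $0.63n-1$.
\end{enumerate}
\end{theorem}

All the constructions are explicit. Part (b) is proved in
Section~\ref{sec:dense}. Part (a) is a consequence of Theorem~\ref{thm:sparse} in
Section~\ref{sec:sparse}, which applies to every sparsity pattern and contains
Theorem~\ref{thm:HN}. Part (c) is proved in Section~\ref{sec:half}, where we also
find the optimal order $n^{d/2}$ for sums of $2d$-th powers of affine functions
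with $d$ even.

Relaxations with one moment matrix for each of several overlapping groups are
standard in polynomial optimization \cite{WKKM}. They are known to be exact when
the data belonging to {\it each group} are sos-convex \cite{WLT,NQTZ}. We assume
this only of the whole polynomial. Sparse certificates were known to be weaker
than dense ones for general polynomials and polynomial matrices \cite{ND,ZF}.
Example~\ref{ex:fail} shows that the gap persists under sos-convexity: the
standard sparse relaxation of a compact $S$ can be all of $\re^n$.

For dense sos-convex polynomials, the smallest general representation we know of
in the literature is still the moment matrix; see the survey \cite{FGPST}.
Averkov \cite{Ave} proved that the whole SOS cone needs an LMI of order
$\binom{n+d}{d}$. Parts (b) and (c) avoid this bound because they are built from
a factorization of the given Hessians. Scheiderer \cite{Sch} showed that LMIs of
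order two suffice for compact convex semialgebraic sets with smooth, positively
curved boundary, but his theorem does not bound their number.

We shall use the basic observation of \cite{HN10}. If $\nabla^2f=W^TW$ and
$z_t=u+t(x-u)$, then
\begin{equation}\label{eq:taylor}
D_f(x,u):=f(x)-f(u)-\nabla f(u)^T(x-u)=\int_0^1(1-t)\,|W(z_t)(x-u)|^2\,dt .
\end{equation}
So $D_f(\cdot,u)$ is SOS. If $y$ has mean $u$, then
$L_y(D_f(\cdot,u))=L_y(f)-f(u)$. This gives Lasserre's Jensen inequality
\cite{Las09b}: for sos-convex $f$ of degree at most $2d$,
\begin{equation}\label{eq:jensen}
M_d(y)\succeq0\quad\Longrightarrow\quad L_y(f)\ge f(u).
\end{equation}

\section{Compressed SDP representation}\label{sec:dense}

In this section the $g_k$ have no special structure. Put
\[
p=\binom{n+d-1}{d-1},\qquad r=\binom{n+d-1}{d}.
\]
These count the monomials of degree less than $d$ and of degree exactly $d$. So
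$M_d(y)$ has order $p+r$, and for large $n$ nearly all its rows have degree $d$.
The next lemma says that this part of the SOS certificate can be fixed in
advance.

\begin{lemma}\label{lem:top}
Let $f$ be sos-convex of degree at most $2d$. There is a vector $P$ of $r$ forms
of degree $d$, possibly zero, such that for every $u\in\re^n$
\[
D_f(x,u)=|P(x)+Z_u(x)|^2+\sigma_u(x),
\]
where the entries of $Z_u$ have degree at most $d-1$, and $\sigma_u$ is SOS of
degree at most $2d-2$. In particular, $f-|P|^2$ has degree at most $2d-1$.
\end{lemma}

\begin{proof}
The entries of $W$ have degree at most $d-1$. Write
$W(z_t)(x-u)=C(t,u)\mm_d(x)$, listing first the vector $\mm'$ of monomials of
degree $d$. The columns of $C(t,u)$ that belong to $\mm'$ do not depend on $u$.
By \eqref{eq:taylor}, $D_f(\cdot,u)$ has the Gram matrix
\[
\int_0^1(1-t)\,C(t,u)^TC(t,u)\,dt=
\begin{bmatrix}Q_{11}&Q_{12}(u)\\ Q_{12}(u)^T&Q_{22}(u)\end{bmatrix}\succeq0 ,
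\]
with $Q_{11}$ constant. Let $A=Q_{11}^{1/2}$, and denote pseudoinverses by $^+$.
Positive semidefiniteness gives $AA^+Q_{12}=Q_{12}$ and
$Q_{22}-Q_{12}^TQ_{11}^+Q_{12}\succeq0$. Take
\[
P=A\mm',\qquad Z_u=A^+Q_{12}\mm_{d-1},\qquad
\sigma_u=\mm_{d-1}^T(Q_{22}-Q_{12}^TQ_{11}^+Q_{12})\mm_{d-1}. \qedhere
\]
\end{proof}

Let $P^{(k)}$ be the vector that the lemma assigns to $-g_k$. Choose an integer
$s\ge1$ and put $c=\lceil r/s\rceil$. Pad $P^{(k)}$ with zeros and arrange it as
an $s\times c$ array. Place the $m$ arrays side by side to form an $s\times mc$
array $(\Pi_{aj})$, and let $J_k$ be the set of columns that come from $P^{(k)}$.
Let $B(y)$ be the $sp\times mc$ matrix whose $(a,j)$ block is the column vector
$L_y(\Pi_{aj}\mm_{d-1})$. With a symmetric matrix variable $Y$ of order $mc$,
consider
\begin{equation}\label{eq:comp}
\begin{bmatrix}I_s\otimes M_{d-1}(y)&B(y)\\ B(y)^T&Y\end{bmatrix}\succeq0,
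\qquad
\sum_{j\in J_k}Y_{jj}=L_y\big(g_k+|P^{(k)}|^2\big),\quad k=1,\dots,m.
\end{equation}
Only the $y_\alpha$ with $|\alpha|\le2d-1$ occur here.

\begin{theorem}\label{thm:dense}
The system \eqref{eq:comp} is an SDP representation of $S$. For
$s=\lceil\sqrt{mr/p}\,\rceil$ its size is at most $2\sqrt{mpr}+p+m$.
\end{theorem}

\begin{proof}
Let $u\in S$ and $y_\alpha=u^\alpha$. Let $\xi_a$ be the vector
$e_a\otimes\mm_{d-1}(u)$ followed by the $a$-th row of $\Pi(u)$. Then
$\sum_a\xi_a\xi_a^T$ has the block form in \eqref{eq:comp}, with
$\sum_{j\in J_k}Y_{jj}=|P^{(k)}(u)|^2$. For each $k$, add $g_k(u)\ge0$ to one
entry $Y_{jj}$ with $j\in J_k$. The result satisfies \eqref{eq:comp}.

Conversely, let $(y,Y)$ satisfy \eqref{eq:comp} and let $u$ be the mean of $y$.
Fix $k$, and take $P=P^{(k)}$, $Z=Z_u$ and $\sigma=\sigma_u$ from
Lemma~\ref{lem:top} for $f=-g_k$. Arrange $Z$ in the same way as $P$, and write
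$Z_{aj}=\zeta_{aj}^T\mm_{d-1}$. For $j\in J_k$, evaluate the quadratic form of the
LMI at $(\zeta_{1j},\dots,\zeta_{sj},e_j)$. This gives
\[
Y_{jj}+\sum_{a=1}^sL_y\big(2\Pi_{aj}Z_{aj}+Z_{aj}^2\big)\ge0 .
\]
Sum over $j\in J_k$ and add $L_y(\sigma)$, which is nonnegative because
$M_{d-1}(y)\succeq0$. We get
\[
0\le L_y\big(|P|^2-f\big)+L_y\big(D_f(\cdot,u)-|P|^2\big)=-f(u)=g_k(u).
\]
Hence $u\in S$. The size is $sp+mc\le sp+mr/s+m$, which gives the bound.
\end{proof}

Since $pr=O(n^{2d-1})$, this proves Theorem~\ref{thm:main}(b). For $d=m=1$ the
construction is the familiar description of a Euclidean ball as a ball in the
Frobenius norm; see \cite{LS} for the complexity of the ball.

\begin{example}
For one sos-concave quartic in $100$ variables, $p=101$ and $r=5050$. The moment
matrix has order $5151$. With $s=7$, the LMI in \eqref{eq:comp} has order
$707+722=1429$.
\end{example}

\section{Sparse SDP representation with overlaps}\label{sec:sparse}

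We now read the sparsity from the diagonal entries of the Hessians. For
$i=1,\dots,n$ define
\[
A_i=\N^n\cap\bigcup_{k=1}^m\tfrac12\New(\partial_i^2g_k),\qquad
F_i=\{0\}\cup\{\beta\in\N^n:\ \beta\le\alpha+e_i\text{ for some }\alpha\in A_i\}.
\]
Let $\Gamma$ be the graph on $\{1,\dots,n\}$ in which $i\ne j$ are adjacent if,
for some $k$,
\[
\partial_i\partial_jg_k\ne0,\qquad\text{or some variable occurs in both }
\partial_i^2g_k\text{ and }\partial_j^2g_k .
\]
Sets $I_1,\dots,I_K$ have the {\it running intersection property} if for each
$l>1$ the set $I_l\cap(I_1\cup\dots\cup I_{l-1})$ lies in a single $I_{l'}$ with
$l'<l$. Choose any such sets that cover $\{1,\dots,n\}$, with every edge of
$\Gamma$ inside one of them. The choice $K=1$ is always allowed. Put
\[
E_l=\bigcup_{i\in I_l}F_i,\qquad l=1,\dots,K.
\]

We need two known facts. If $h=\sum_jq_j^2$, then every exponent of every $q_j$
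lies in $\frac12\New(h)$ \cite[Theorem 1]{Rez}. If $J_1,\dots,J_K$ have the running
intersection property, then every positive semidefinite matrix supported on
$\bigcup_lJ_l\times J_l$ is a sum of positive semidefinite matrices, each
supported on one $J_l\times J_l$ \cite{AHMR}.

\begin{lemma}\label{lem:sparse}
Let $f=-g_k$ and $u\in\re^n$. There are matrices $Q_1,\dots,Q_K\succeq0$ such that
\[
D_f(x,u)=\sum_{l=1}^K\mm_{E_l}(x)^TQ_l\,\mm_{E_l}(x).
\]
\end{lemma}

\begin{proof}
Let $\nabla^2f=W^TW$, and write the $i$-th column of $W$ as
$W_i(z)=\sum_\alpha w_{i,\alpha}z^\alpha$. We have $|W_i|^2=\partial_i^2f$. By the
first fact, $w_{i,\alpha}\ne0$ implies that $\alpha\in A_i$ and that $z^\alpha$
involves only variables occurring in $\partial_i^2f$.

Suppose $i\ne j$ are not adjacent in $\Gamma$. Then
\[
0=\partial_i\partial_jf(z)=\sum_{\alpha,\beta}\ip{w_{i,\alpha}}{w_{j,\beta}}\,
z^{\alpha+\beta}.
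\]
The columns $W_i$ and $W_j$ have no variable in common, so $\alpha+\beta$
determines $\alpha$ and $\beta$. Therefore every
$\ip{w_{i,\alpha}}{w_{j,\beta}}$ is zero.

It follows that the Gram matrix $Q$ of the vectors $w_{i,\alpha}$ is supported on
$\bigcup_lJ_l\times J_l$, where $J_l=\{(i,\alpha):i\in I_l,\ \alpha\in A_i\}$. These
sets inherit the running intersection property. Also
$v^T\nabla^2f(z)v=\eta^TQ\eta$, where $\eta$ has entries $z^\alpha v_i$. By the
second fact, $v^T\nabla^2f(z)v$ is a sum of squares of polynomials of the form
\[
\sum_{(i,\alpha)\in J_l}c_{i,\alpha}\,z^\alpha v_i .
\]
Substitute $z=z_t$ and $v=x-u$. Then $z^\alpha v_i$ becomes a linear combination
of divisors of $x^\alpha x_i$, so the polynomial above has its exponents in
$E_l$. Thus the integrand in \eqref{eq:taylor} has the required form, with
positive semidefinite matrices depending polynomially on $t\in[0,1]$.
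Integration finishes the proof.
\end{proof}

\begin{theorem}\label{thm:sparse}
For any sos-concave $g_1,\dots,g_m$ and any $I_1,\dots,I_K$ chosen as above,
\begin{equation}\label{eq:sparse}
S=\big\{x:\ \exists\,y,\ \ L_y(g_k)\ge0\ \ (1\le k\le m),\ \
M_{E_l}(y)\succeq0\ \ (1\le l\le K)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
For $u\in S$, the choice $y_\alpha=u^\alpha$ is feasible. If $y$ is feasible with
mean $u$, apply $L_y$ to the identity in Lemma~\ref{lem:sparse}. This gives
\[
g_k(u)-L_y(g_k)=\sum_l\operatorname{tr}\big(Q_lM_{E_l}(y)\big)\ge0 .
\]
Hence $g_k(u)\ge0$ for every $k$.
\end{proof}

Theorem~\ref{thm:sparse} contains Theorem~\ref{thm:HN}, and it needs no interior
point. Indeed, if the variables separate, then $\Gamma$ has no edge between
different groups, and $E_l$ involves only the variables $x_{I_l}$. It remains to
compare the index sets. Let $a_i\ge1$ be the least integer bounding the degrees
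of all the polynomials $g_k(te_i)$. A convex $f$ lies between its tangent at $0$
and $\frac1n\sum_if(nx_ie_i)$, so $|g_k(x)|\le C(1+\sum_i|x_i|^{a_i})$.
Substituting $x_i=c_it^{1/a_i}$ and letting $t\to\infty$ shows that every exponent
of $g_k$ satisfies $\sum_i\alpha_i/a_i\le1$. So the Newton polytope of the general
Lagrange function is the simplex with vertices $0$ and $a_ie_i$. Half of this
simplex contains $e_i+A_i$, and it is closed under decreasing coordinates within
the nonnegative orthant. Hence it contains $F_i$.

Let $G$ be the graph that joins $i\ne j$ when $x_i$ and $x_j$ occur in a common
monomial of some $g_k$.

\begin{corollary}\label{cor:linear}
Suppose $G$ has maximum degree $\Delta$, and put $b=2\binom{\Delta+d}{d-1}$. Then
$S$ is represented by $m$ scalar inequalities and one LMI of order at most $nb$.
If $G$ has treewidth $w$, this LMI can be replaced by at most $n$ LMIs, each of
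order at most $(w+1)(\Delta+1)b$.
\end{corollary}

\begin{proof}
Let $T_i$ be the set of exponents of degree at most $d-1$ supported on $i$ and
its neighbors in $G$. Then $F_i\subseteq T_i\cup(e_i+T_i)$, so $|F_i|\le b$. The
first claim is the case $K=1$.

For the second, take a tree decomposition of $G$ with at most $n$ bags, each
with at most $w+1$ elements. Add to each bag all neighbors of its elements. The
new bags containing $i$ come from the old bags containing $i$ or a neighbor of
$i$, and these form a subtree. So the new bags, ordered from a root, have the
running intersection property. Vertices adjacent in $\Gamma$ are at distance at
most two in $G$, so they lie in a common new bag. Now apply
Theorem~\ref{thm:sparse}.
\end{proof}

This proves Theorem~\ref{thm:main}(a). Linear growth in $n$ cannot be avoided:
the polynomials $g_k=1-x_k^{2d}$ define a cube, and every $n$-dimensional
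polytope needs size at least $n+1$ \cite{GRT13}.

\begin{example}
Let $g=\sum_{i=1}^{n-1}h_i(x_i,x_{i+1})$ be an sos-concave quartic in which every
$x_i^4$ occurs. The $h_i$ need not be concave. We may take $I_l=\{l,l+1,l+2\}$.
Then $\mm_{E_l}$ contains $1$, at most five variables, three squares and at most
four products $x_ix_{i+1}$. So \eqref{eq:sparse} has $n-2$ moment matrices of
order at most $13$. When the chain is connected, Theorem~\ref{thm:HN} gives one
matrix of order $\binom{n+2}{2}$.
\end{example}

One might expect that it suffices to cover the edges of $G$ by sets with the
running intersection property, and to use a moment matrix in the variables of
each set. The next example shows that it does not.

\begin{example}\label{ex:fail}
The variables are $a,b,c\in\re^{25}$ and $w=(w_{ijk})\in\re^{25\times25\times25}$,
with indices taken modulo $25$. Let $w^{(l)}$ be the subvector of $w$ with
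$i+j+k=l$. Put
\[
\rho=|a|^2+|b|^2+|c|^2,\qquad T(w,a,b,c)=\sum_{i,j,k}w_{ijk}a_ib_jc_k,
\]
\[
f=\sum_{l=1}^{25}\big(|w^{(l)}|^2+\rho\big)^2-20\,T(w,a,b,c).
\]
Then $f=\sum_lf_l$, where
$f_l=(|w^{(l)}|^2+\rho)^2-20\sum_{i+j+k=l}w_{ijk}a_ib_jc_k$ depends only on the
group $(a,b,c,w^{(l)})$. These $25$ groups have the running intersection
property. We claim:

\smallskip\noindent
{\it The form $f$ is sos-convex and $S=\{f\le1\}$ is compact. For every
$e\ge2$, the relaxation consisting of $L_y(f)\le1$ and the constraint
$M_e(y)\succeq0$ in the variables of each group projects onto the whole space.}
\smallskip

First we check sos-convexity. Write $h\preceq h'$ if $h'-h$ is SOS. The
polynomial $\sum_{j,k}(2\sum_iw_{ijk}a_i-10b_jc_k)^2$ is SOS, and Lagrange's
identity gives $(\sum_iw_{ijk}a_i)^2\preceq|a|^2\sum_iw_{ijk}^2$. Hence
\begin{equation}\label{eq:T}
40\,T(w,a,b,c)\preceq4|w|^2|a|^2+100|b|^2|c|^2 ,
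\end{equation}
and likewise with $a,b,c$ permuted on the right. Take a direction
$(\dot w,\dot a,\dot b,\dot c)$ and put
$\rho'=|\dot a|^2+|\dot b|^2+|\dot c|^2$. The Hessian form of $20T$ has six terms.
By \eqref{eq:T}, two of them satisfy
\begin{align*}
40\,T(\dot w,\dot a,b,c)&\preceq4|\dot w|^2|b|^2+100|\dot a|^2|c|^2,\\
40\,T(w,\dot a,\dot b,c)&\preceq4|w|^2|\dot a|^2+100|\dot b|^2|c|^2 .
\end{align*}
The other four are bounded by shifting the roles of $a,b,c$ cyclically. The six
products with coefficient $100$ are distinct terms of $\rho\rho'$. So the Hessian
form of $20T$ is
\[
\preceq\ 4|\dot w|^2\rho+4|w|^2\rho'+100\rho\rho'
\ \preceq\ 4\sum_{l=1}^{25}\big(|w^{(l)}|^2+\rho\big)\big(|\dot w^{(l)}|^2+\rho'\big).
\]
The Hessian form of $|z|^4$ is $4|z|^2|\dot z|^2+8\ip{z}{\dot z}^2$. Thus, with
$z_l=(a,b,c,w^{(l)})$, the Hessian form of $f$ is
$\succeq8\sum_l\ip{z_l}{\dot z_l}^2$, and $f$ is sos-convex. Taking the direction
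equal to the point gives $12f\ge8\sum_l|z_l|^4$, so $S$ is compact.

Next we define a probability measure $\mu_l$ on the $l$-th group. Choose
$(i,j,k)$ uniformly subject to $i+j+k=l$. Set $a=\pm e_i$, $b=\pm e_j$,
$c=\pm e_k$ with independent uniform signs. Set $w_{ijk}=a_ib_jc_k$, and let the
other entries of $w^{(l)}$ be zero. Then $\mu_l$ has mean zero, and
$f_l=16-20=-4$ on its support.

A monomial in $a,b,c$ has zero expectation unless its degree in each of the
three vectors is even. If its total degree is at most four, it then involves at
most two of them. Any two of $i,j,k$ are independent and uniform. Hence the
moments of $(a,b,c)$ up to degree four do not depend on $l$. This remains true
after we scale the measures by $t$ and translate them by any point $u$. So they
define one vector $y$, with mean $u$, whose matrix $M_2$ on each group is
positive semidefinite. Moreover
\begin{equation}\label{eq:neg}
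L_y(f)=-100\,t^4+O(t^3)\qquad(t\to\infty).
\end{equation}
This proves the claim for $e=2$.

Finally, suppose some $u$ is not in the projection for some $e>2$. Then $L_y(f)$
is bounded below over all $y$ with mean $u$ that satisfy the moment constraints.
This SDP is strictly feasible, by the moments of a Gaussian measure. SDP duality
gives $f+\ell=\sum_l\sigma_l$, where $\ell$ is affine and $\sigma_l$ is SOS in the
$l$-th group. The leading forms of the $\sigma_l$ are nonnegative and cannot
cancel, so $\deg\sigma_l\le4$. For the vector $y$ constructed above we obtain
$L_y(f)\ge-\ell(u)$, which contradicts \eqref{eq:neg}.
\end{example}

\section{Half order condition}\label{sec:half}

For some polynomials a moment matrix of half the usual order is enough. We say
that $f$ satisfies the {\it half order condition} of order $e$ if
\[
f=|P|^2+q,
\]
where $q$ and the entries of the vector $P$ are polynomials of degree at most
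$2e$, and if for every $u\in\re^n$ the polynomial
\[
h_u(x)=2\ip{P(u)}{P(x)}+q(x)
\]
is sos-convex. Applying an isometry to the span of the coefficient vectors of
$P$, we may assume that $P$ has at most $N=\binom{n+2e}{2e}$ entries.

The first part of the next lemma rests on the symmetry of the Hessian form of a
quartic in the point and the direction. This symmetry is used for other purposes
in \cite{ABP}.

\begin{lemma}\label{lem:half}
The half order condition holds in the following cases.
\begin{enumerate}
\item[(i)] $e=1$ and $f(x)=\phi(1,x)+q(x)$, where $\phi$ is an sos-convex quartic
form in $n+1$ variables and $q$ is a convex quadratic. This includes every
sos-convex quartic with no cubic terms.
\item[(ii)] $f=\sum_j\ell_j^{4e}+q$, where the $\ell_j$ are any number of affine
functions and $q$ is sos-convex of degree at most $2e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Phi$ be the symmetric four-linear form with $\Phi(a,a,a,a)=\phi(a)$. Then
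$b^T\nabla^2\phi(a)b=12\Phi(a,a,b,b)$. In a factorization of $\nabla^2\phi$ all
entries are linear forms. So there is a vector valued bilinear map $V$ with
\[
|V(a,b)|^2=\Phi(a,a,b,b)=|V(b,a)|^2 ,
\]
the second equality holding because $\Phi$ is symmetric. Put $R(a)=V(a,a)$, so
that $\phi=|R|^2$. Comparing coefficients of $t^2$ in $\phi(a+tb)=|R(a+tb)|^2$ gives
\[
6\Phi(a,a,b,b)=2\ip{R(a)}{R(b)}+|V(a,b)+V(b,a)|^2
\le2\ip{R(a)}{R(b)}+4\Phi(a,a,b,b).
\]
Hence $\ip{R(a)}{R(b)}\ge\Phi(a,a,b,b)\ge0$. For fixed $a$, the quadratic form
$b\mapsto\ip{R(a)}{R(b)}$ is therefore positive semidefinite. With
$P(x)=R(1,x)$, each $h_u$ is a convex quadratic, and so it is sos-convex.

If $f$ is an sos-convex quartic without cubic terms, its part $q$ of degree at
most two has Hessian $\nabla^2f(0)\succeq0$. Its quartic part has Hessian
$W_1^TW_1$, where $W_1$ is the linear part of $W$. So $f$ has the stated form.

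(ii) Take $P=(\ell_j^{2e})_j$. Then $h_u=2\sum_j\ell_j(u)^{2e}\ell_j^{2e}+q$ is a
nonnegative combination of sos-convex polynomials.
\end{proof}

\begin{theorem}\label{thm:half}
Suppose each $-g_k=|P^{(k)}|^2+q_k$ satisfies the half order condition of order
$e$. Then
\begin{equation}\label{eq:half}
S=\big\{x:\ \exists\,y,\ \ M_e(y)\succeq0,\ \
|L_y(P^{(k)})|^2+L_y(q_k)\le0\ \ (1\le k\le m)\big\}.
\end{equation}
This gives an SDP representation of size at most
$\binom{n+e}{e}+2\sqrt{mN}+m+1$.
\end{theorem}

\begin{proof}
For $u\in S$, the choice $y_\alpha=u^\alpha$ is feasible. Conversely, let $y$ be
feasible with mean $u$, and drop the index $k$. We use
$|L_y(P)-P(u)|^2\ge0$, and then \eqref{eq:jensen} for $h_u$:
\[
0\ge|L_y(P)|^2+L_y(q)\ge L_y(h_u)-|P(u)|^2\ge h_u(u)-|P(u)|^2=-g(u).
\]
This proves \eqref{eq:half}.

To bound the size, let $s=\lceil\sqrt{mN}\,\rceil$. Arrange each vector
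$L_y(P^{(k)})$ in a set $J_k$ of $\lceil N/s\rceil$ columns of a matrix $B(y)$ with
$s$ rows, padding with zeros. By the Schur complement, the $m$ quadratic
constraints hold if and only if some $Y$ satisfies
\[
\begin{bmatrix}I_s&B(y)\\ B(y)^T&Y\end{bmatrix}\succeq0,\qquad
\sum_{j\in J_k}Y_{jj}=-L_y(q_k),\quad k=1,\dots,m .
\]
This LMI has order $s+m\lceil N/s\rceil\le2\sqrt{mN}+m+1$.
\end{proof}

In the quartic case this construction also handles overlapping groups, without
enlarging them and without a bound on the degrees in $G$.

\begin{corollary}\label{cor:quartic}
Let each $-g_k=\phi_k(1,x)+q_k(x)$ be as in Lemma~\ref{lem:half}(i). Suppose
$I_1,\dots,I_K$ cover $\{1,\dots,n\}$ and have the running intersection property,
and every monomial of $\phi_k(1,x)$ and of $q_k$ lies in one group $x_{I_l}$. Then
in \eqref{eq:half} the constraint $M_1(y)\succeq0$ can be replaced by the same
constraint in the variables of each group, an LMI of order $|I_l|+1$.
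\end{corollary}

\begin{proof}
If $i\ne j$ lie in no common group, then $\Phi(e_i,e_i,e_j,e_j)=0$. So
$V(e_i,e_j)=V(e_j,e_i)=0$, and $x_ix_j$ occurs neither in $P$ nor in $h_u$. The
constant matrix $\nabla^2h_u\succeq0$ is thus a sum of positive semidefinite
matrices supported on the groups \cite{AHMR}. Hence $h_u$ is a sum of convex
quadratics in the separate groups. Applying \eqref{eq:jensen} to each of them
gives $L_y(h_u)\ge h_u(u)$, which is all that the proof of \eqref{eq:half} used.
\end{proof}

The size in Theorem~\ref{thm:half} has the right order. We show this by counting
parameters, as Gouveia, Robinson and Thomas did for generic polytopes
\cite{GRT15}.

\begin{theorem}\label{thm:lower}
Let $H=\binom{n+2d-1}{2d}$ be the dimension of the space of forms of degree $2d$.
For almost every positive definite convex form $f$ of degree $2d$, every SDP
representation of $\{f\le1\}$ has size greater than $(4H)^{1/4}-1$.
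\end{theorem}

\begin{proof}
Suppose $\{f\le1\}$ has a representation of size $\nu$, and put
$\tau=\nu(\nu+1)/2$. The set has interior points, so the linear equations can be
eliminated by solving for auxiliary variables. The LMIs can be joined into one,
\[
A+\sum_{i=1}^nx_iB_i+\sum_{j=1}^Mw_jC_j\succeq0,
\]
of order $\nu$. We may take the $C_j$ linearly independent. The $B_i$ are linearly
independent modulo the $C_j$, since the set contains no line. So $n+M\le\tau$,
and the representation is given by at most $\tau(\tau+1)$ real numbers.

These numbers determine the set $\{f\le1\}$, and hence $f$. By the
Tarski--Seidenberg theorem, this partially defined map is semialgebraic. So the
forms that admit size $\nu$ lie in a semialgebraic set of dimension at most
$\tau(\tau+1)<(\nu+1)^4/4$. It has measure zero whenever $(\nu+1)^4\le4H$.
\end{proof}

The $2d$-th powers of linear forms span the forms of degree $2d$. So their sums
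form a cone with nonempty interior, and so do the sos-convex forms. Almost every
member of either cone is positive definite, and Theorem~\ref{thm:lower} applies
to it.

For $d=2e$ and $m=1$, Theorems~\ref{thm:half} and~\ref{thm:lower} therefore show
that $n^{d/2}$ is the optimal order for sums of $2d$-th powers. For quartic forms
the upper bound is
\[
n+3+\sqrt{2(n+1)(n+2)}\le(1+\sqrt2)n+6,
\]
and the lower bound exceeds $6^{-1/4}n-1>0.63n-1$. This proves
Theorem~\ref{thm:main}(c).

\begin{example}
Let $f$ be any sos-convex quartic form in $100$ variables. Then $P$ needs at most
$5050$ entries, which fit into a $71\times72$ array. So $\{f\le1\}$ is represented
by two LMIs, of orders $101$ and $143$, in place of the moment matrix of order
$5151$.
\end{example}

\begin{example}
Corollary~\ref{cor:quartic} applies to the set of Example~\ref{ex:fail}. It gives
an exact representation by the $25$ matrices $M_1$ of the groups and one convex
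quadratic inequality.
\end{example}

\section{Concluding remarks}

We have given three exact representations of sets defined by sos-concave
polynomials. The representation \eqref{eq:sparse} extends the theorem of Helton
and Nie to every sparsity pattern, and its LMIs depend only on which monomials
occur. The representations \eqref{eq:comp} and \eqref{eq:half} are smaller than the
moment matrix even for dense data, once $n$ is large compared with $m$ and $d$.
They use a factorization of each Hessian, which has to be known or computed once.

The optimal size is not settled in all cases. For one constraint of degree $2d$,
the worst case lies between the orders $n^{d/2}$ and $n^{d-1/2}$. We have closed
this gap for the classes in Lemma~\ref{lem:half}, but not for general sos-convex
polynomials of degree at least six, nor for general quartics with cubic terms. We
also do not know whether bounded treewidth of $G$ alone, with no bound on
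$\Delta$, gives linear size in every degree.

\end{document}
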